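# Cutting Off Infeasible Faces by Semidefinite Programming Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujie and Kojima showed that a quadratically constrained program over a polytope can be rewritten so that its SDP (semidefinite programming) relaxation contains no infeasible vertex of the polytope. We determine how far this extends to faces. Without auxiliary variables, the infeasible edges of an $n$-dimensional box can require $2^{\Omega(n)}$ valid quadratic inequalities when the program has two quadratic constraints. With one quadratic constraint, polynomially many inequalities suffice for edges, but the two-dimensional faces of a polytope with $O(n)$ facets can require $2^{\Omega(\sqrt n)}$. With auxiliary variables, every polytope has an SDP relaxation of polynomial size that cuts off all infeasible faces of dimension at most three, whichever single quadratic constraint is imposed. For dimension four, such a relaxation need not exist at any size.

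**Key words.** Semidefinite Program, Nonconvex Quadratic Program, Valid Inequality, Lower Bound, Extended Formulation

## 1 Introduction.

Let $\mathcal S(1+n)$ denote the space of symmetric matrices of order $1+n$, and $\mathcal S(1+n)_+$ its positive semidefinite cone. Write $A\bullet B=\operatorname{Tr}AB$ and $e_0=(1,0,\dots,0)^T$. We study QPs (quadratic programs) with a linear objective and the feasible region

$$\mathcal F\equiv\{y\in S: y^TP_1y\le0,\ \dots,\ y^TP_my\le0\},$$

where $P_1,\dots,P_m\in\mathcal S(1+n)$ and

$$S\equiv\{y\in R^{1+n}: y_0=1,\ a_i^Ty\ge0\ (i=1,\dots,\ell)\}$$

is nonempty and bounded. A *representation* of $\mathcal F$ is a finite set $\mathcal P\subset\mathcal S(1+n)$ such that $\mathcal F=\{y:y_0=1,\ y^TPy\le0\ (P\in\mathcal P)\}$. It may contain any valid linear or quadratic inequalities, convex or not, with arbitrary real coefficients. Its SDP relaxation is

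$$\widehat{\mathcal F}(\mathcal P)\equiv\{Ye_0:\ Y\in\mathcal S(1+n)_+,\ Y_{00}=1,\ P\bullet Y\le0\ (P\in\mathcal P)\}.$$

A face $G$ of $S$ is *infeasible* if it misses $\mathcal F$, and $\mathcal P$ *cuts off* $G$ if $G$ misses $\widehat{\mathcal F}(\mathcal P)$.

Fujie and Kojima [4, Section 6] replace each linear inequality by a convex quadratic one and obtain a representation of size $\ell+m$ that cuts off every infeasible vertex, although there may be exponentially many. This paper asks whether a small representation can do the same for edges and higher faces. We answer the question in two settings:

- in the original variables, where the limit is dimension one for $m=1$ and dimension zero for $m\ge2$, and
- with auxiliary variables and $m=1$, for relaxations of $S$ chosen independently of the quadratic constraint, where the limit is dimension three.

Products of linear constraints are a standard way to strengthen a representation [13]. Qiu and Yıldırım [12] relate the vertices of the resulting linear relaxation to those of $S$. Anstreicher and Burer [1] describe the quadratic moments of one polytope of dimension at most three by an SDP, using a triangulation. Applied face by face, their description can have exponential size. Our construction treats all such faces within polynomial size.

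The closest lower bounds are those of Jeroslow [7] and Kaibel and Weltge [8] on the number of *linear* inequalities in formulations without auxiliary variables. We adapt their idea of hiding infeasible points to moment matrices, with affine subspaces over $\mathbb F_2$ in place of pairs of points. Lower bounds for arbitrary semidefinite lifts, such as [11], cannot give our bound for two-dimensional faces, because we show that small lifts do cut off those faces.

Section 2 states the main theorem. Section 3 bounds how much one valid inequality can achieve, and Section 4 constructs the relaxation with auxiliary variables. The theorem is proved in Section 5. Section 6 shows that the surviving edges can be far from $\mathcal F$.

## 2 Main Theorem.

For a compact set $X\subseteq S$, let $\mathcal C(X)\equiv\operatorname{co}\{yy^T:y\in X\}$. A *moment relaxation* of $S$ is a convex set $\mathcal M$ with $\mathcal C(S)\subseteq\mathcal M\subseteq\{Y\in\mathcal S(1+n):Y_{00}=1\}$. It is *exact on* a face $G$ if

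$$Y\in\mathcal M\ \text{ and }\ Ye_0\in G\quad\Longrightarrow\quad Y\in\mathcal C(G).$$

It has *size* at most $N$ if it is an affine image of the solution set of a linear matrix inequality of order at most $N$. Exactness on $G$ amounts to cutting off $G$ for every single quadratic constraint that makes $G$ infeasible:

**Lemma 2.1** *$\mathcal M$ is exact on $G$ if and only if, whenever $y^TPy>0$ on $G$, no $Y\in\mathcal M$ satisfies $P\bullet Y\le0$ and $Ye_0\in G$.*

*Proof:* Such a $P$ is positive on $\mathcal C(G)$, which gives the "only if" part. Conversely, any $Y\notin\mathcal C(G)$ is strictly separated from the compact convex set $\mathcal C(G)$ by an affine function. On the hyperplane $Y_{00}=1$ this function has the form $P\bullet Y$. ∎

**Theorem 2.2 (main theorem)**

(i) *If $m=1$, some representation of size at most $(\ell+1)^2$ cuts off all infeasible vertices and edges.*

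(ii) *For every $r\ge1$ there is a feasible QP with $m=2$ over a box of dimension $n=4r+1$ such that every representation cutting off all infeasible edges has size at least $(4/3)^{r/7}$.*

(iii) *For every $r\ge1$ there is a feasible QP with $m=1$, $n=8r^2+2r+2$ and $\ell=2n+1$ such that every representation cutting off all infeasible two-dimensional faces has size at least $(4/3)^{r/15}$.*

(iv) *There is an absolute constant $C$ such that every $S$ has a compact moment relaxation of size at most $\ell^C$ that is exact on all faces of dimension at most three.*

(v) *If a face $G$ of $S$ is a four-dimensional simplex, no moment relaxation of finite size is exact on $G$.* ∎

Parts (ii), (iii) and (iv) are the contributions of this paper. Part (i) is elementary, and (v) follows directly from a theorem of Bodirsky, Kummer and Thom [2]. They are included to show that the dimensions in the other parts are sharp.

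Fix $m\ge1$ and $k\ge0$. By [4] and (i)–(iii), representations of size polynomial in $\ell$ can always cut off the infeasible faces of dimension at most $k$ **if and only if $k=0$ or $k=m=1$**. The lower bounds also apply to the relaxation by convex nonnegative combinations of the inequalities, since that set contains $\widehat{\mathcal F}(\mathcal P)$ by [4, Theorem 2.3].

## 3 A Single Valid Inequality.

Let $V\equiv\mathbb F_2^s$. An affine map $\phi=(\phi_1,\dots,\phi_r):V\to V^r$ has a *pivot* at $b$ if $\phi_1,\dots,\phi_{b-1}$ are constant and $\phi_b$ is the identity.

For $T\subseteq V^r$, let $\nu(T)$ be the number of affine maps $V\to V^r$ with image in $T$. We use the Gowers–Cauchy–Schwarz inequality ([6]; see [14, Section 11.1]). For indicator functions of sets $T_\omega\subseteq V^r$ $(\omega\in V)$, it reads

$$\#\{\phi\text{ affine}:\phi(\omega)\in T_\omega\text{ for all }\omega\in V\}\le\prod_{\omega\in V}\nu(T_\omega)^{1/2^s}.\tag{1}$$

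**Lemma 3.1** *If $T\subseteq V^r$ contains the image of no affine map with a pivot, then $|T|\le(3/4)^{r/(2^s-1)}|V|^r$.*

*Proof:* We first show by induction on $r$ that

$$\nu(T)\le\left(\tfrac34|V|^s\right)^r|T|.\tag{2}$$

This is trivial for $r=0$. For $r\ge1$, each slice $T^v\equiv\{v'\in V^{r-1}:(v,v')\in T\}$ satisfies the hypothesis. Let $\phi$ have its image in $T$, and write $\phi_1(\omega)=A\omega+v$. The matrix $A$ is singular, since otherwise $\phi\circ\phi_1^{-1}$ has a pivot at $1$. There are at most $\frac34|V|^s$ singular matrices, because $\prod_{i\ge1}(1-2^{-i})>\frac14$. By (1) and the arithmetic-geometric mean inequality, the number of maps $\phi$ with a given $A$ is at most

$$\sum_{v}2^{-s}\sum_\omega\nu(T^{A\omega+v})=\sum_v\nu(T^v).$$

The induction hypothesis now gives (2).

Next let $\rho\equiv|T|/|V|^r$. Apply (1) with $T_0=T$ and all other $T_\omega=V^r$. This gives $\nu(T)\ge\rho^{2^s}|V|^{r(s+1)}$. Comparison with (2) yields $\rho^{2^s-1}\le(3/4)^r$. ∎

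**Lemma 3.2** *Let $U\subseteq V^r$. For each $v\in U$, let $G_v$ be a face of $S$, and let $Y_v\in\mathcal S(1+n)_+$ satisfy $Y_ve_0\in G_v$. Suppose that*

$$2^{-s}\sum_{\omega\in V}Y_{\phi(\omega)}\in\mathcal C(\mathcal F)\tag{3}$$

*for every affine map $\phi$ with a pivot and with image in $U$. Then a representation $\mathcal P$ cuts off $G_v$ for at most $|\mathcal P|(3/4)^{r/(2^s-1)}|V|^r$ indices $v\in U$.*

*Proof:* Each $P\in\mathcal P$ is nonpositive on $\mathcal C(\mathcal F)$. By (3), Lemma 3.1 applies to $T_P\equiv\{v\in U:P\bullet Y_v>0\}$. If $v$ lies in no $T_P$, then $Y_ve_0\in G_v\cap\widehat{\mathcal F}(\mathcal P)$. ∎

We will verify (3) by a substitution. For $\alpha\subseteq\{1,\dots,s\}$ let $\chi_\alpha(\omega)\equiv\prod_{i\in\alpha}(-1)^{\omega_i}$. Suppose that every coordinate of a sign vector $x(v)$ is $-1$ raised to a linear function of $v\in V^r$. Then every coordinate of $x(\phi(\omega))$ is $\pm\chi_\alpha(\omega)$ for some $\alpha$.

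Let $t$ and $\xi_\alpha$ be random signs, with $\xi_\emptyset=1$, that together form an orthonormal family. Let $x^\xi$ arise from $x(\phi(\omega))$ by replacing each $\chi_\alpha$ with $\xi_\alpha$. Since the $\chi_\alpha$ are orthonormal too,

$$(x^\xi,t)\ \text{ and }\ (x(\phi(\omega)),t')\ \text{ have the same first and second moments,}\tag{4}$$

where $\omega\in V$ and $t'\in\{\pm1\}$ are uniform and independent.

## 4 Flags of Faces.

We now construct the relaxation for (iv), assuming $d\equiv\dim S\ge3$. It is a moment relaxation in the style of Lasserre [10] and of theta bodies [5], built on functions that record where $y$ lies in a barycentric subdivision of $S$.

Put $a_0\equiv e_0$ and let $i$ range over $0,\dots,\ell$. The inequalities $a_i^Ty\ge0$ then define the cone generated by $S$, and the $a_i$ span $R^{1+n}$. For a nonempty face $H$, let $I(H)$ be the set of $i$ such that $a_i^Ty=0$ on $H$. These equations define the linear span of $H$. We attach the following data to $H$:

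- $z_i=1$ for $i\in I(H)$, and $z_i=0$ otherwise;
- the analytic center $b$, which maximizes $\prod_{i\notin I(H)}a_i^Ty$ over $H$;
- $\sigma_i=\sqrt{a_i^Tb}$, with $\bar\sigma_i=1/\sigma_i$ for $i\notin I(H)$ and $\bar\sigma_i=0$ otherwise;
- the orthogonal projector $\Pi$ onto the linear span of $H$;
- vectors $w_i$ such that $I-\Pi=\sum_iz_iw_ia_i^T$.

With $g\equiv\sum_i(\bar\sigma_i^2a_i-(1-z_i)e_0)$, we have

$$z_i\sigma_i=0,\quad\sigma_i\bar\sigma_i=1-z_i,\quad z_ia_i^T\Pi=0,\quad\Pi b=b,\quad\Pi g=0.\tag{5}$$

The last equation is the optimality condition for $b$. We write $b^H,z_i^H,\dots$ when the face has to be named.

Each $b^H$ lies in the relative interior of $H$, so these points define a barycentric subdivision of $S$. For every $y\in S$, choose faces $H_0(y)\subset\dots\subset H_d(y)$ with $\dim H_j(y)=j$ and numbers $\beta_j(y)\in[0,1]$ such that

$$y=\sum_{j=0}^d\beta_j^2\,b^{(j)}.\tag{6}$$

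Here a superscript $(j)$ denotes the data of $H_j(y)$, viewed as functions of $y$. The $\beta_j$ and the entries of these data are bounded functions on $S$, which we call *generators*. Since $n<\ell$, there are $O(\ell^3)$ of them.

Let $\mathcal A_D$ be the space of functions on $S$ that are polynomials of degree at most $D$ in the generators. Consider the linear functionals $L$ on $\mathcal A_{180}$ such that

$$L(1)=1,\qquad L(f^2)\ge0\ \ (f\in\mathcal A_{90}),\qquad|L(f)|\le\sup_S|f|\ \ (f\text{ a monomial of degree}\le180).$$

They form a compact set, which is defined by a linear matrix inequality of order $\ell^{O(1)}$ and contains all point evaluations. Hence

$$\mathcal M\equiv\{L(yy^T)\}\tag{7}$$

is a compact moment relaxation of size $\ell^{O(1)}$.

For the rest of this section, fix a three-dimensional face $G$ and an $L$ with $L(y)\in G$. Write $f\approx f'$ if $L((f-f')^2)=0$, and use this notation entrywise for vectors and matrices. By the Cauchy–Schwarz inequality, such relations can be added, and they imply $L(f)=L(f')$. They can also be multiplied by a function $h$, because $f\approx0$ gives $L((fh)^2)=L(f\cdot fh^2)=0$. Every function used below has degree at most $30$, so these operations are legitimate.

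For $i\in I(G)$, (6) gives $0=L(a_i^Ty)=\sum_jL((\beta_j\sigma_i^{(j)})^2)$. Hence $\beta_j\sigma_i^{(j)}\approx0$. For $k\le j$ we have $\sigma_i^{(k)}=\sigma_i^{(k)}\sigma_i^{(j)}\bar\sigma_i^{(j)}$, since $H_k(y)\subseteq H_j(y)$. Therefore

$$\beta_j\sigma_i^{(k)}\approx0\qquad(i\in I(G),\ k\le j).\tag{8}$$

The next lemma splits $L$ according to the faces of $G$. Its use of inclusion–exclusion follows the idea of the decomposition theorem of Karlin, Mathieu and Nguyen [9].

**Lemma 4.1** *For each $k\le d$ there are functions $p_H^{(k)}\in\mathcal A_3$, indexed by the nonempty faces $H$ of $G$ and summing to $1$, such that for every $j\ge k$ the function $h\equiv\beta_jp_H^{(k)}$ satisfies:*

1. *$hz_i^{(k)}\approx hz_i^H$ for all $i$;*
2. *$h\approx0$ unless $\dim H=k$;*
3. *$hb^{(k)}\approx hb^H$.*

*Proof:* We omit the superscript $(k)$ and write $\beta$ for $\beta_j$. For an index set $J$ with $|J|\le4$, let $z_J\equiv\prod_{i\in J}z_i$ and $G_J\equiv\{y\in G:a_i^Ty=0\ (i\in J)\}$.

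Suppose that $a_i^Ty$ vanishes on $G_J$. Farkas' lemma, applied to the cone generated by $G_J$, gives $a_i+\sum_{i'}\lambda_{i'}a_{i'}=0$ with $\lambda_{i'}\ge0$ for $i'\notin I(G)\cup J$. Taking the inner product with $(\beta z_J)^2b$, we obtain

$$L((\beta z_J\sigma_i)^2)+\sum_{i'}\lambda_{i'}L((\beta z_J\sigma_{i'})^2)=0.$$

The terms with $i'\in I(G)\cup J$ vanish by (5) and (8), and the others are nonnegative. Thus $\beta z_J\sigma_i\approx0$, and multiplication by $\bar\sigma_i$ gives $\beta z_J\approx\beta z_Jz_i$.

This has two consequences. If $G_J=\emptyset$, we may take $i=0$ and get $\beta z_J\approx0$. If $G_J=G_{J'}$, then $\beta z_J\approx\beta z_Jz_{J'}\approx\beta z_{J'}$.

Since $\dim G=3$, each nonempty face $H$ of $G$ equals $G_{J(H)}$ for some $J(H)$ with at most three elements. Take $J(G)=\emptyset$. Define $p_H$ recursively by $\sum_{H'\subseteq H}p_{H'}=z_{J(H)}$. These functions sum to $1$, and the two consequences above give

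$$\sum_{H'\subseteq H}\beta p_{H'}z_i=\beta z_{J(H)\cup\{i\}}\approx\sum_{H'\subseteq H}\beta p_{H'}z_i^{H'}.$$

Assertion 1 follows by induction on $\dim H$.

By assertion 1 and (5),

$$h(I-\Pi)\Pi^H=\sum_ihz_iw_ia_i^T\Pi^H\approx0,\qquad h(I-\Pi^H)\Pi=\sum_ihz_i^Hw_i^Ha_i^T\Pi\approx0.$$

Transposing the second relation, we get $h\Pi\approx h\Pi\Pi^H\approx h\Pi^H$. Taking traces gives $(k-\dim H)h\approx0$, which is assertion 2.

From $h\Pi\approx h\Pi^H$ and the last two equations of (5), we get $h(b^H)^Tg\approx0$ and $hb^Tg^H\approx0$. Expansion using (5) shows that

$$(b^H)^Tg+b^Tg^H=\sum_i(\bar\sigma_i\sigma_i^H-\bar\sigma_i^H\sigma_i)^2-\sum_i(z_i-z_i^H)^2.$$

Multiply by $h^2$ and apply $L$. By assertion 1, we find $h(\bar\sigma_i\sigma_i^H-\bar\sigma_i^H\sigma_i)\approx0$ for all $i$. Multiplying by $\sigma_i\sigma_i^H$ and using assertion 1 and (5) again, we obtain $h(\sigma_i^H)^2\approx h\sigma_i^2$. That is, $ha_i^T(b-b^H)\approx0$. The $a_i$ span $R^{1+n}$, so assertion 3 follows. ∎

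The lemma says nothing about $H_2(y)$ where $\beta_2=\beta_3=0$. We get around this by using the fact that an edge $H_1$ of $G$ lies in exactly two facets of $G$. For each edge, fix an index $i=i(H_1)$ such that $a_i^Ty$ vanishes on exactly one of these two facets. For a flag $\Phi=(H_0\subset H_1\subset H_2\subset H_3=G)$ of nonempty faces, define

$$p_\Phi\equiv p_{H_0}^{(0)}\,p_{H_1}^{(1)}\cdot\begin{cases}z_i^{(2)}&\text{if }i\in I(H_2),\\1-z_i^{(2)}&\text{otherwise.}\end{cases}$$

**Lemma 4.2** *Let $H,H'$ be vertices of $G$, let $\Phi=(H_0,\dots,H_3)$ and $\Phi'$ be flags of $G$, and let $1\le j\le3$. With $\delta$ denoting the Kronecker symbol:*

1. *$\sum_\Phi\beta_jp_\Phi\approx\beta_j$;*
2. *$\beta_0p_H^{(0)}p_{H'}^{(0)}\approx\delta_{HH'}\beta_0p_H^{(0)}$, $\ \beta_jp_H^{(0)}p_\Phi\approx\delta_{HH_0}\beta_jp_\Phi$, and $\beta_jp_\Phi p_{\Phi'}\approx\delta_{\Phi\Phi'}\beta_jp_\Phi$;*
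3. *$\beta_jp_\Phi b^{(k)}\approx\beta_jp_\Phi b^{H_k}$ for $k\le j$.*

*Proof:* Let $K\not\subseteq K'$ be nonempty faces of $G$, and let $k\le k'\le j'$. Choose $i\in I(K')\setminus I(K)$. The function $z_i^{(k')}(1-z_i^{(k)})$ vanishes on $S$, so assertion 1 of Lemma 4.1 gives

$$\beta_{j'}p_K^{(k)}p_{K'}^{(k')}\approx0.\tag{9}$$

In $\beta_j=\sum_{K,K'}\beta_jp_K^{(0)}p_{K'}^{(1)}$, we may therefore drop all terms except those where $K$ is a vertex of an edge $K'$. Each remaining term is the sum of $\beta_jp_\Phi$ over the two flags that start with $K,K'$. This proves assertion 1.

The off-diagonal relations in assertion 2 follow from (9) with $k=k'$ and from $z_i^{(2)}(1-z_i^{(2)})=0$. The diagonal ones follow by summation.

For $k=0,1$, assertion 3 is immediate from Lemma 4.1. For $k=2,3$, insert $1=\sum_Kp_K^{(k)}$. By Lemma 4.1 and (9), we may drop all terms except those with $\dim K=k$ and $K\supset H_1$. When $k=2$, the last factor of $p_\Phi$ eliminates one of the two candidates. Only $K=H_k$ remains, and assertion 3 of Lemma 4.1 applies. ∎

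## 5 Proof of the Main Theorem.

**(i)** Let $\pi$ bound all the $a_i^Ty$ on $S$. Add to the given constraints the valid inequalities

$$(a_i^Ty)^2\le\pi y_0\,a_i^Ty\quad(1\le i\le\ell),\qquad(a_i^Ty)(a_j^Ty)\ge0\quad(1\le i<j\le\ell).$$

Let $Y$ be feasible for the resulting SDP, with $Ye_0$ in a vertex or edge $G$. For $i\in I(G)$ we get $a_i^TYa_i\le0$, hence $Ya_i=0$. So the range of $Y$ lies in the span of $G$.

If $G=\{v\}$, then $Y=vv^T$. If $G=[v,v']$, then $Y=(v,v')Z(v,v')^T$ with $Z\in\mathcal S(2)_+$. Take an inequality tight at $v$ but not at $v'$, and one tight at $v'$ but not at $v$. Their product gives $Z_{12}\ge0$, so $Z$ has a nonnegative Cholesky factor. In both cases $Y\in\mathcal C(G)$. Since $P_1\bullet Y\le0$, the face $G$ meets $\mathcal F$.

**(ii)** The variables are $t$ and $x_{b1},\dots,x_{b4}$ $(b=1,\dots,r)$, all in $[-1,1]$. The two quadratic constraints are

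$$|f(x)-2^rt|\le2^rt^2-1,\qquad\text{where }\ f(x)\equiv\sum_{b=1}^r2^{r-b}(x_{b1}x_{b2}-x_{b3}x_{b4}).\tag{10}$$

No point of the box with $f(x)=0$ is feasible. Since $|f|\le2^{r+1}-2$, every point of the box with $t=\pm1$ and $tf(x)\ge1$ is feasible.

Let $s=3$ and $U=V^r$. For $v\in V^r$, let the $b$th block of $x(v)$ be

$$\big((-1)^{v_{b1}},\ (-1)^{v_{b2}},\ (-1)^{v_{b3}},\ (-1)^{v_{b1}+v_{b2}+v_{b3}}\big).$$

Every summand of $f$ vanishes at $x(v)$, so the edge $G_v\equiv\{y\in S:x=x(v)\}$ is infeasible. Let $Y_v$ be the average of $yy^T$ over its two endpoints.

Suppose that $\phi$ has a pivot at $b$. Take the $\xi_\alpha$ with $|\alpha|=1,2$ to be independent uniform signs, and put

$$\xi_{123}\equiv-\xi_1\xi_2\xi_3,\qquad t\equiv\xi_1\xi_2.$$

Together with $\xi_\emptyset=1$, this family is orthonormal. In $x^\xi$, the blocks before $b$ are unchanged and contribute nothing to $f$. Block $b$ is $(\xi_1,\xi_2,\xi_3,\xi_{123})$ and contributes $2^{r-b+1}t$. Hence

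$$tf(x^\xi)\ge2^{r-b+1}-2(2^{r-b}-1)=2,$$

so $(x^\xi,t)$ is always feasible. Now (4) gives (3), and Lemma 3.2 gives the bound.

**(iii)** Let $x$ consist of variables $x_i$ $(1\le i\le4r)$ and $x_{ij}$ $(1\le i<j\le4r)$. Divide $1,\dots,4r$ into $r$ consecutive blocks of four, and give block $b$ the weights

$$(\theta_{4b-3},\dots,\theta_{4b})\equiv10^{-5b}\,(1,\ 10^{-2},\ 10^{-3},\ 10^{-4}).$$

Put $\gamma\equiv10^{-10r-4}$ and

$$u\equiv\sum_i\theta_ix_i,\qquad\lambda\equiv\sum_i\theta_i^2+2\sum_{i<j}\theta_i\theta_jx_{ij},\qquad f\equiv u^2-\lambda.$$

With two further variables $w$ and $\tau$, define $S$ by

$$\|x\|_\infty\le1,\qquad|w|\le1,\qquad\tau\ge0,\qquad|w-u|\le2(1-\tau).$$

The quadratic constraint is

$$q\equiv\gamma^2+4\tau(1-\tau)+1-w^2-\tau(1-\lambda)+(1-\gamma/2)f\le0.$$

On $S$ we have $|u|\le2\cdot10^{-5}$ and $|f|\le10^{-9}$. When $x$ is a sign vector,

$$f=2\sum_{i<j}\theta_i\theta_j(x_ix_j-x_{ij}).\tag{11}$$

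*The faces.* Let $s=4$ and $U=V^r=\mathbb F_2^{4r}$. Define $x(v)$ by $x_i=(-1)^{v_i}$ and $x_{ij}=x_ix_j$. The face $G_v\equiv\{y\in S:x=x(v)\}$ is a pentagon. On it, $\lambda=u^2$ and $|u^2-w^2|\le4(1-\tau)$, so

$$q=\gamma^2+4\tau(1-\tau)+(1-\tau)(1-w^2)+\tau(u^2-w^2)\ge\gamma^2.$$

Thus $G_v$ is infeasible. Let $Y_v\equiv E[yy^T]$, where $x=x(v)$ and $(w,\tau)$ equals $(u,1)$ with probability $\frac12$ and $(\pm\sqrt{1+\gamma},0)$ with probability $\frac14$ each. The mean of $(w,\tau)$ is $(u/2,1/2)$, so $Y_ve_0\in G_v$.

*The substitution.* Suppose that $\phi$ has a pivot at $b$. Consider the lexicographically increasing list

$$(-,-,-),\quad(-,+,+),\quad(+,-,+),\quad(+,+,-),\quad(+,+,+).$$

Let $\eta=(\eta_2,\eta_3,\eta_4)$ be uniform on the first four entries, and let $\zeta=(\zeta_2,\zeta_3,\zeta_4)$ be its successor. Then $E\eta_k=0$, $E\zeta_k=\frac12$, and $E\eta_j\eta_k=E\zeta_j\zeta_k=0$ for $j\ne k$. Let $t$ and $\xi_1$ be uniform signs, independent of each other and of $\eta$. Put

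$$\xi_k\equiv t\xi_1\zeta_k,\qquad\xi_{1k}\equiv t\eta_k\qquad(k=2,3,4).$$

Let the remaining $\xi_\alpha$ with $\alpha\ne\emptyset$ be further independent uniform signs. Then $t$ and the sixteen $\xi_\alpha$ are orthonormal. The vector $\xi=(\xi_\alpha)$ satisfies

$$E[\xi\xi^T\mid t]=I+tB,\tag{12}$$

where the only nonzero entries of $B$ are $B_{\{1\},\{k\}}=B_{\{k\},\{1\}}=\frac12$ for $k=2,3,4$. In particular $\|B\|=\sqrt3/2$.

Evaluate (11) at $x^\xi$. If $i$ lies in a block before $b$, then $x_i$ is constant, and $x_{ij}=x_ix_j$ survives the substitution. The pair formed by the first and $k$th indices of block $b$ has

$$\theta_i\theta_j=10^{-10b-k},\qquad x_ix_j-x_{ij}=t(\zeta_k-\eta_k)\qquad(k=2,3,4).$$

The first nonzero one of these three differences is $2t$. The products $\theta_i\theta_j$ of all other pairs in blocks $b,\dots,r$ sum to at most

$$10^{-10b}\Big(\sum_{k\ge5}10^{-k}+\sum_{2\le k<k'}10^{-k-k'}\Big)<3\cdot10^{-10b-5}.$$

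It follows that

$$tf(x^\xi)\ge4\cdot10^{-10b}(10^{-4}-3\cdot10^{-5})\ge2\gamma.\tag{13}$$

*The remaining two coordinates.* Write $u(x^\xi)=\hat u^T\xi$. Then $\|\hat u\|^2=Eu^2$, so $\|\hat u\|\le2\cdot10^{-5}$. By (4), $Ef(x^\xi)=0$. By (12), $E[\xi\mid t]$ does not depend on $t$. Therefore

$$E[f\mid t]=t\Delta,\qquad\text{where }\ \Delta\equiv\hat u^TB\hat u.$$

By (13) and $|f|\le1$, we have $2\gamma\le\Delta\le1$.

Put $\tau\equiv(1+t)/2$. If $t=1$, put $w\equiv u$. If $t=-1$, put

$$w\equiv\pm\sqrt{1+(1-\gamma/\Delta)f},$$

with the sign drawn so that $E[w\mid\xi,\,t=-1]=-\xi^T(I-B)^{-1}B\hat u$. This is possible because the square root lies in $[\frac12,1]$, while the prescribed mean has absolute value at most $4\cdot7\cdot\|\hat u\|<\frac12$.

The point $(x^\xi,w,\tau)$ always lies in $S$. It is also feasible, since (13) gives

$$q=\gamma^2-\tfrac\gamma2f\le0\quad\text{if }t=1,\qquad\qquad q=\gamma^2+\left(\tfrac\gamma\Delta-\tfrac\gamma2\right)f\le0\quad\text{if }t=-1.$$

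By (12), its moments involving $w$ are

$$E[w\xi]=\tfrac12(I+B)\hat u-\tfrac12B\hat u=\tfrac12\hat u,\qquad E[w\tau]=\tfrac12\hat u_\emptyset,$$

$$E[w^2]=\tfrac12(\|\hat u\|^2+\Delta)+\tfrac12(1-\Delta+\gamma)=\tfrac12(\|\hat u\|^2+1+\gamma).$$

The mixture that defines $2^{-4}\sum_\omega Y_{\phi(\omega)}$ gives the same values, with $\chi$ in place of $\xi$. All other moments agree by (4). Hence (3) holds, and Lemma 3.2 gives the bound.

**(iv)** We may assume $\dim S\ge3$. Otherwise we treat $S\times[0,1]^3$ and take the section of its relaxation over the face $S\times\{0\}$. Exactness on a face implies exactness on its subfaces. It therefore suffices to consider the set (7) and a pair $G,L$ as in Section 4. By Lemma 2.1 and the compactness of $G$, it is enough to prove $L(y^TPy)\ge0$ whenever $y^TPy\ge0$ on $G$.

For each flag $\Phi$ of $G$, the $4\times4$ matrix $A^\Phi_{jk}\equiv(b^{H_j})^TPb^{H_k}$ is copositive. Diananda [3] proved that every copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix. Hence

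$$A^\Phi_{jk}=(c_j^\Phi)^Tc_k^\Phi+N^\Phi_{jk},\qquad c_j^\Phi\in R^4,\quad N^\Phi_{jk}\ge0,\quad N^\Phi_{jj}=0.$$

Rotate the four vectors so that $c_0^\Phi=(\sqrt{A^\Phi_{00}},0,0,0)^T$. This vector depends only on the vertex $H_0$, and we call it $c_{H_0}$. Define

$$\psi\equiv\beta_0^2\sum_{H\text{ a vertex of }G}p_H^{(0)}c_H+\sum_\Phi p_\Phi\sum_{j=1}^3\beta_j^2c_j^\Phi.$$

Assertion 2 of Lemma 4.1 gives $\beta_j=\sum_H\beta_jp_H^{(j)}\approx0$ for $j\ge4$. Using (6), Lemma 4.1, and assertions 1 and 3 of Lemma 4.2, we obtain

$$y^TPy\approx\beta_0^4\sum_{H\text{ a vertex of }G}p_H^{(0)}\|c_H\|^2+\sum_\Phi p_\Phi\sum_{(j,k)\ne(0,0)}\beta_j^2\beta_k^2A^\Phi_{jk}.$$

By assertion 2 of Lemma 4.2, the right side is

$$\approx\|\psi\|^2+\sum_\Phi\sum_{j\ne k}N^\Phi_{jk}\,(\beta_j\beta_kp_\Phi)^2.$$

This is a sum of squares, so $L(y^TPy)\ge0$.

**(v)** Suppose that such a relaxation exists. Its section over $G$ is $\mathcal C(G)$, which is then a projection of a spectrahedron. The dual cone of such a projection is again one. In barycentric coordinates, the dual cone of $\mathcal C(G)$ is the cone of copositive matrices of order five. By [2], that cone is not a projection of a spectrahedron, a contradiction. ∎

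## 6 Concluding Discussion.

The edges that survive in (ii) can be made far from the feasible region, still with $m=2$. Let $A\equiv\lceil2^{r/100}\rceil$. For a small absolute constant $\varepsilon>0$, fewer than $A$ nonzero vectors in $\{0,\pm1\}^{4r}$ have at most $4\varepsilon r$ nonzero entries. A random $h\in\{1,\dots,A\}^{4r}$ is orthogonal to a given one with probability at most $1/A$, so some $h$ is orthogonal to none. Choose an integer $h_0$ such that

$$U\equiv\{v:h^Tx(v)=h_0\}$$

has density at least $1/(8rA+1)$ in $V^r$. Add $4^{r+1}A\,\kappa(x)$ to the left side of the constraint (10), where

$$\kappa(x)\equiv\sum_{b,i}(1-x_{bi}^2)+(h^Tx-h_0)^2.$$

If $\phi$ has a pivot and its image lies in $U$, then (4) gives $E\kappa(x^\xi)=0$. Since $\kappa\ge0$ on the box, $\kappa(x^\xi)=0$ always, and (3) remains true. For large $r$, Lemma 3.1 shows that such a $\phi$ exists, so $\mathcal F\ne\emptyset$. Lemma 3.2 shows that every representation of size below $2^{r/25}$ fails to cut off some $G_v$ with $v\in U$.

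A feasible point satisfies $|f(x)|\ge1$ and $\kappa(x)\le2^{-r-2}/A$. A nearest sign vector $\bar x$ has $\|x-\bar x\|_1\le\kappa(x)$, so $f(\bar x)\ne0$ and $h^T\bar x=h_0$. By the choice of $h$, the vector $\bar x$ differs from $x(v)$ in more than $4\varepsilon r$ coordinates. Now consider the linear objective $(4r-x(v)^Tx)/(8r)$, whose range on the box is $[0,1]$. Its minimum over $\mathcal F$ is at least $\varepsilon/2$, while its SDP bound is at most $0$. Thus every representation of size below $2^{r/25}$ leaves a constant gap for some objective.

The lower bounds are specific to quadratic inequalities. For example, the single cubic inequality $tf(x)\ge1$ is valid for (10) and is violated on all the edges $G_v$. We do not know whether the exponent $\sqrt n$ in (iii) can be raised to $n$. Part (iv) is an existence statement with a large exponent. It would be useful to find a relaxation with the same property that is small enough, and easy enough to construct, for computation.
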